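# ON THE NUMBER OF VARIABLES AND DERIVATIVES IN EXACT STATIONARY METHODS FOR HIERARCHIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1.** Let $k\ge2$ players choose in turn vectors $x_1\in E_{n_1},\dots,x_k\in E_{n_k}$. Player $j$ knows the earlier moves, anticipates the later ones, and minimizes an infinitely differentiable function $f_j(z)$, where $z=(x_1,\dots,x_k)\in E_N$ and $N=\sum n_j$. We write $E_n$ for $\mathbb R^n$ and $x^a$ for the coordinates of $x$.

A *regular solution* $z_*$ is defined by backward induction. Put $\Phi_k=f_k$, and for $j=k,\dots,1$ require that at $z_*$

$$\nabla_{x_j}\Phi_j=0,\qquad \nabla^2_{x_j}\Phi_j\ \text{ be positive definite}. \tag{1}$$

The first equation determines locally the response $x_j(x_1,\dots,x_{j-1})$. The function $\Phi_{j-1}$ is obtained by substituting the responses of players $j,\dots,k$ into $f_{j-1}$.

Gračev and Evtušenko [1] studied the case $k=2$. For $f_2=-f_1$ they replaced matrix inversion by a small parameter, and obtained a system containing only the original variables and gradients. For unrelated $f_1$ and $f_2$, all three of their methods invert a matrix of second derivatives. We determine the price of removing this inversion, for any number of players, in stationary methods whose rest points are exact solutions.

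For two players one extra vector suffices [2], [3]. In [3] a particular scheme without this vector was shown to have a nonvanishing error. The lower bounds of [4] and [5] also concern two players, and count the total number of evaluations. For many players, [6] gives a method with cost estimates exponential in $k$, and [7] gives a penalty scheme for a class of control problems. These works leave open whether the number of variables in an exact method must grow exponentially.

Let us describe the methods to be considered. Put $[r]=\{1,\dots,r\}$ and $t^S=\prod_{i\in S}t_i$. Let $\partial^S$ denote differentiation once in each $t_i$, $i\in S$, followed by evaluation at $t=0$. A *method* has the form

$$\dot\xi=\varphi(\xi)\quad\text{or}\quad \xi_{+}=\xi+\varphi(\xi),\qquad \xi=(z,w)\in E_N\times E_s. \tag{2}$$

To compute $\varphi(\xi)$ it receives the values and gradients of all the $f_j$ at $z$, and then makes at most $q_j$ *calls* to each $f_j$. In a call of *order* $r\ge0$ it names a polynomial $\zeta(t)=\sum_{S\subset[r]}t^S\zeta_S$, with $\zeta_S\in E_N$, and receives the vector

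$$\partial^{[r]}\,\nabla f_j(\zeta(t)). \tag{3}$$

If $r=0$, it also receives $f_j(\zeta_\emptyset)$. We call $\zeta_\emptyset$ the base point. Thus order 0 gives a gradient, order 1 gives a product of the Hessian with a vector, and order $r$ involves derivatives up to order $r+1$.

Each call, and finally $\varphi(\xi)$, is determined from $\xi$ and the preceding answers by rules independent of the problem. We assume only that the rules are *piecewise Lipschitz*: the domain of each is a countable union of sets on which it is Lipschitz. This class is closed under composition and admits smooth operations, division, branching and rounding. Time and storage within one evaluation of $\varphi$ are unrestricted.

We give the space of problems the topology of locally uniform convergence of all derivatives. Every problem near the *trivial problem* $f_j=\frac12\|x_j\|^2$ has a regular solution $z_*$ near $0$, depending continuously on the problem. A method is *exact* on a class of such problems if there is a set $W$ of states such that, for every problem in the class, $\varphi$ has a zero in $W$, and every zero in $W$ has $z=z_*$.

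This is a local version of the fixed-point encodings of Ryu [8]. For linear resolvent splittings that evaluate each resolvent once, the least number of variables was found in [8] and [9].

**Theorem 1.** *If a method is exact on a neighborhood of the trivial problem, then*

$$s>\sum_{j=2}^k(2^{j-1}-1)\,(n_j-q_j)_+-4^k, \tag{4}$$

*where $a_+=\max(a,0)$, and $q_j\ge2^{j-1}-1$ whenever $n_j>2^j$. If $n_j\ge2^j$ for all $j$, it is enough to assume exactness on the quadratic problems in this neighborhood.*

**Theorem 2.** *Let a method be exact on a neighborhood of the trivial problem, let $2\le j\le k$, and let $n_1,n_j\ge8^j$. Then there are a problem and a state at which, for every $r=1,\dots,j-1$, the number of calls to $f_j$ of order at least $r$ is not less than*

$$\sum_{i=r}^{j-1}\binom{j-1}{i}. \tag{5}$$

In Section 2 we show that a single singularly perturbed system attains all the bounds (5), and attains (4) up to a constant depending only on $k$. In particular, fix $k$ and let $n_1=\dots=n_k=n\to\infty$. The least dimension of the phase space of an exact method with $o(n)$ calls per step is then $(2^k-1-o(1))n$, although the problem has only $kn$ unknowns. By (4), the last player needs asymptotically $2^{k-1}$ vectors even when every other player chooses just one number.

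**2.** We adjoin the stationarity conditions of the lower levels with Lagrange multipliers, one level at a time. This device is standard, and for $k=2$ the function $H$ below occurs in [1]. Put $\eta_k=x_k$, $H_k=f_k$, $P_k=I$, and for $j<k$

$$\eta_j=(x_j,\eta_{j+1},\lambda_j),\qquad H_j=f_j+\lambda_j^\top\nabla_{\eta_{j+1}}H_{j+1},\qquad 
P_j=\begin{pmatrix}\varepsilon_jI&0&0\\0&0&P_{j+1}\\0&P_{j+1}&0\end{pmatrix}.$$

With $\xi=\eta_1$ and $H=H_1$, consider the method

$$\dot\xi=-P_1\nabla H(\xi). \tag{6}$$

For $k=2$ it is the continuous form of the schemes in [2] and [3].

**Theorem 3.** *The method* (6) *has $s=\sum(2^{j-1}-1)n_j$, and makes $\binom{j-1}{r}$ calls of order $r$ to $f_j$, $1\le r\le j-1$, and no other calls. For fixed positive $\varepsilon_j$ it is exact on a neighborhood of the trivial problem.*

*Let $z_*$ be a regular solution of any problem, and let $\varepsilon_{k-1},\dots,\varepsilon_1>0$ be chosen successively small enough. Then* (6) *has a locally exponentially stable rest point with $z=z_*$. The same holds for its Euler discretization with a sufficiently small step.*

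**Proof.** We show the following by descending induction on $j$. For $\pi=(x_1,\dots,x_{j-1})$ near its optimal value $\pi_*$, the equation $\nabla_{\eta_j}H_j=0$ has a smooth solution $\eta_j(\pi)$ whose components $x_j,\dots,x_k$ are the responses to $\pi$. Moreover, $-P_j\nabla^2_{\eta_j}H_j$ is a Hurwitz matrix at $\pi_*$.

For $j=k$ this is (1). For $j<k$, write $\eta,K,P,\lambda$ for $\eta_{j+1},H_{j+1},P_{j+1},\lambda_j$. The system $\dot\eta_j=-P_j\nabla_{\eta_j}H_j$ reads

$$\dot x_j=-\varepsilon_j(\nabla_{x_j}f_j+K_{x_j\eta}\lambda),\qquad \dot\eta=-PK_\eta,\qquad \dot\lambda=-P(\nabla_\eta f_j+K_{\eta\eta}\lambda).$$

For fixed $x_j$, the last two equations have the rest point $\eta=\eta_{j+1}(\pi,x_j)$, $\lambda=-K_{\eta\eta}^{-1}\nabla_\eta f_j$. Their Jacobian is block triangular with both diagonal blocks equal to $-PK_{\eta\eta}$, so it is Hurwitz. Since $\partial\eta/\partial x_j=-K_{\eta\eta}^{-1}K_{\eta x_j}$, substitution turns the first equation into $\dot x_j=-\varepsilon_j\nabla_{x_j}\Phi_j$. This gives $\eta_j(\pi)$.

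A matrix $\begin{pmatrix}\varepsilon A&\varepsilon B\\C&D\end{pmatrix}$ is Hurwitz for small $\varepsilon>0$ if $D$ and $A-BD^{-1}C$ are Hurwitz [10, Chapter 2]. Here $A-BD^{-1}C=-\nabla^2_{x_j}\Phi_j$, which completes the induction.

Both stability assertions follow. Also, $\nabla^2H$ is nonsingular at the rest point, and the rest point depends continuously on the problem. Hence the implicit function theorem gives exactness.

It remains to count. The state consists of vectors $v_{j,S}\in E_{n_j}$, $S\subset[j-1]$. Here $v_{j,\emptyset}=x_j$, and $v_{j,S\cup\{i\}}$ is the component of $\lambda_i$ corresponding to the component $v_{j,S}$ of $\eta_{i+1}$. Put

$$X_j(t)=\sum_{S\subset[j-1]}t^Sv_{j,S},\qquad Z=(X_1,\dots,X_k).$$

Applying $\lambda_i^\top\nabla_{\eta_{i+1}}$ amounts to replacing $\eta_{i+1}$ by $\eta_{i+1}+t_i\lambda_i$ and differentiating at $t_i=0$. Therefore

$$H=\sum_{j=1}^k\partial^{[j-1]}f_j(Z(t)). \tag{7}$$

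Thus $\nabla H$ is assembled by addition from the blocks of the vectors $\partial^S\nabla f_j(Z(t))$, $S\subset[j-1]$. Each nonempty $S$ costs one call of order $|S|$. ∎

**3.** We turn to the lower bounds. As in [11], we shall change the problem without changing the answers received by the method.

Write $\eta_1=(x_1,\omega)$. By the preceding proof, $H_{\omega\omega}$ is nonsingular, the equation $H_\omega=0$ has a locally unique solution $\omega(x_1)$, and $\Phi_1(x_1)=H(x_1,\omega(x_1))$. From now on $v_{j,S}$, $X_j$ and $Z$ are taken at $\omega(x_1)$. They depend only on the problem and on $x_1$.

Let an arbitrary exact method be at a rest point in $W$. Call a function $\Delta(z)$ *invisible* at level $j$ if its value and gradient at $z_*$ vanish, and every call made there to $f_j$ returns zero when applied to $\Delta$.

**Lemma 1.** *Let $\Delta$ be invisible at level $j$. Suppose that replacing $f_j$ by $f_j+\tau\Delta$ keeps the problem in the class of exactness for small $|\tau|$. Then*

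$$\nabla_{x_1}\,\partial^{[j-1]}\Delta(Z(x_1,t))=0\quad\text{at }x_1=x_{1*}. \tag{8}$$

**Proof.** The method receives the same answers for every $\tau$, so it keeps its rest point. By exactness, the perturbed function $\Phi_1^\tau$ satisfies $\nabla\Phi_1^\tau(x_{1*})=0$. Since $H_\omega=0$, formula (7) gives $d\Phi_1^\tau/d\tau=\partial^{[j-1]}\Delta(Z(x_1,t))$ at $\tau=0$. Differentiating in $x_1$, we obtain (8). ∎

For a fixed $j\ge2$ and $S\subset[j-1]$, put

$$\bar S=[j-1]\setminus S,\qquad v_S=v_{j,S}(x_{1*}),\qquad v_S^{(a)}=\frac{\partial v_{j,S}}{\partial x_1^a}(x_{1*}).$$

We call a problem *$p$-rich at level $j$* if the $(p+1)2^{j-1}$ vectors $v_S,v_S^{(1)},\dots,v_S^{(p)}$, $S\subset[j-1]$, are linearly independent. This is an open condition.

**Example.** Let $\delta>0$ be small, and let

$$f_j=\tfrac12\|x_j\|^2-\delta x_j^\top\alpha_j-\delta x_{j+1}^\top\beta_{j+1}, \tag{9}$$

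where the last term is absent for $j=k$. Here $\alpha_1$ is constant. For $j\ge2$, the vectors $\alpha_j,\beta_j\in E_{n_j}$ are polynomials in $x_1,\dots,x_{j-1}$ with $\alpha_j^\top\beta_j\equiv0$.

Put $b_j=\delta(\alpha_j+t_{j-1}\beta_j)$, evaluated at $X_1,\dots,X_{j-1}$. These arguments do not contain $t_{j-1}$, so $\|b_j\|^2$ is even in $t_{j-1}$ and $\partial^{[j-1]}\|b_j\|^2=0$. Using $\partial^{[j-2]}g=\partial^{[j-1]}(t_{j-1}g)$, we can complete the squares in (7):

$$H=\tfrac12\|x_1\|^2-\delta x_1^\top\alpha_1+\tfrac12\sum_{j\ge2}\partial^{[j-1]}\|X_j-b_j\|^2.$$

The last sum is a quadratic form in the differences $v_{j,S}-\partial^Sb_j$, so it is stationary when they all vanish. By local uniqueness,

$$v_{j,S}=\partial^Sb_j\quad(j\ge2),\qquad x_{1*}=\delta\alpha_1. \tag{10}$$

We make two choices of $\alpha_j$ and $\beta_j$. Vectors are padded with zeros at the end.

(a) Let $1\le p\le n_1$, and let $J$ be the set of $j\ge2$ with $n_j>(p+1)2^{j-1}$. For $j\in J$, let $\psi_j$ be the vector of all $(p+1)2^{j-2}$ monomials

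$$\mu\prod_{i\in I}x_i^1,\qquad \mu\in\{1,x_1^1,\dots,x_1^p\},\quad I\subset\{2,\dots,j-1\}.$$

For other $j\ge2$ let $\psi_j$ be empty. Take $\alpha_1=0$, $\alpha_j=(0,\psi_j,0)$ and $\beta_j=(1,0,\psi_j)$, with the same division into blocks.

By (10), $x_{1*}=0$ and $X_i^1=\delta t_{i-1}$ for $i\ge2$. For $j\in J$, the next $(p+1)2^{j-1}$ coordinates of $X_j$ are nonzero multiples of all the monomials $\mu t^S$, $S\subset[j-1]$. In these coordinates, $v_S$ and $v_S^{(a)}$ are nonzero multiples of distinct basis vectors. Hence the problem is $p$-rich at every level in $J$.

(b) Let $n_j\ge2^j$ for all $j$, put $J=\{2,\dots,k\}$, and let $\hat x_j$ consist of the first $2^j$ coordinates of $x_j$. Take $\alpha_1=(0,1)$, $\alpha_j=(\hat x_{j-1},0)$ and $\beta_j=(0,\hat x_{j-1})$. This problem is quadratic.

By (10), $x_{1*}=(0,\delta)$, and the first $2^j$ coordinates of $X_j$ are $\delta^{j-1}x_1^at^S$, where $a=1,2$ and $S\subset[j-1]$. Hence the problem is 1-rich at every level in $J$.

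**4.** To prove Theorem 1 we need a lemma on products with unknown matrices.

Let $C=(C_j)$ be a tuple of symmetric positive definite matrices of orders $n_j$, and fix subspaces $L_j\subset E_{n_j}$ of dimensions $d_j$. A procedure with piecewise Lipschitz rules receives a hint $\theta\in E_D$. It then asks finitely many questions $(j,v)$, one after another, and gets the answers $C_jv$.

Let $V$ be the span of the vectors previously submitted to $C_j$. A question is *new* if $v\notin V$. A new question is a *hit* if $C_jv\in L_j+C_jV$, and a *miss* otherwise. At every stage, counting the questions to $C_j$, we have

$$\dim(L_j+C_jV)=d_j+\#\text{misses},\qquad \dim(L_j\cap C_jV)=\#\text{hits}. \tag{11}$$

The *weight* of a hit is the codimension of $L_j+C_jV$ in $E_{n_j}$.

**Lemma 2.** *Suppose that, for every $C$ in a nonempty open set, some hint produces hits of total weight at least $D_0$. Then $D\ge D_0$.*

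**Proof.** Say that a set *has $e$ parameters* if it is covered by countably many Lipschitz images of subsets of $E_e$. Attach to each point of such a set a linear system with piecewise Lipschitz coefficients, whose solution set has dimension at most $e'$. Then the set of pairs (point, solution) has $e+e'$ parameters. To see this, split the set according to the position of a largest nonvanishing minor and apply Cramer's rule.

Fix the sequence of indices $j$ and the type of each question: old, hit or miss. There are countably many such patterns. We count the parameters of the record consisting of $\theta$ and the answers. Initially there are $D$, and each question is a piecewise Lipschitz function of the preceding record.

An old question adds no parameters. If $v$ is new and $\dim V=l$, then by symmetry the answer $a$ satisfies the $l$ independent equations

$$u^\top a=(C_ju)^\top v,\qquad u\in V. \tag{12}$$

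So a miss adds at most $n_j-l$ parameters. For a hit, $a$ also lies in the known subspace $L_j+C_jV$. The equations (12) remain independent on this subspace, because it contains $C_jV$ and $C_j$ is positive definite. Hence a hit adds at most $n_j-l$ minus its weight.

After $l_j$ new questions, $C_j$ is determined up to a symmetric matrix annihilating $V$. This adds $(n_j-l_j)(n_j-l_j+1)/2$ parameters. Now

$$\sum_{l=0}^{l_j-1}(n_j-l)+\frac{(n_j-l_j)(n_j-l_j+1)}2=\frac{n_j(n_j+1)}2.$$

Thus the tuples $C$ admitting a given pattern of weight at least $D_0$ have at most $D-D_0+\sum n_j(n_j+1)/2$ parameters. If $D<D_0$, they form a set of measure zero. Countably many such sets cannot cover an open set. ∎

**Proof of Theorem 1.** Take example (a) with $p=1$, or example (b) for the assertion about quadratic problems. For $j\in J$, replace $\frac12\|x_j\|^2$ in (9) by $\frac12x_j^\top C_jx_j$. Choose $\delta$, and then a neighborhood $\Omega$ of the tuple of identity matrices, so small that the method is exact on these problems and they are all 1-rich at the levels in $J$.

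The terms of (9) containing $\delta$ involve only the first $d_j$ coordinates of $x_j$. Here $d_1\le2$, $d_j\le2^j+1$ for $j\in J$, and $d_j=1$ for the remaining $j$. Let $L_j$ be the corresponding coordinate subspace. Stationarity of (7) in the other coordinates gives $C_jv_{j,S}(x_1)\in L_j$ for $j\in J$ and all $x_1$ near $x_{1*}$. It also gives $x_{j*}\in L_j$ for $j\notin J$. Hence, for $j\in J$, the span $M_j$ of all $v_S$ and $v_S^{(1)}$ satisfies

$$\dim M_j=2^j,\qquad C_jM_j\subset L_j. \tag{13}$$

The answer to a call (3) depends on $C$ only through the product $C_jv$, where $v$ is the $x_j$-block of $\zeta_{[r]}$. Fix $C\in\Omega$ and a rest point in $W$. Let $V_j$ be spanned by $x_{j*}$ and these vectors $v$, so that $\dim V_j\le q_j+1$.

For $u\perp V_j$, the function $\Delta=\frac12(u^\top x_j)^2$ is invisible, and adding $\tau\Delta$ only changes $C_j$. Lemma 1 yields

$$\sum_{S\subset[j-1]}(u^\top v_S^{(1)})(u^\top v_{\bar S})=0.$$

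This is a nondegenerate quadratic form in the $2^j$ numbers $u^\top v_S$, $u^\top v_S^{(1)}$. As $u$ ranges over $V_j^\perp$, these numbers fill a subspace of dimension $2^j-\dim(V_j\cap M_j)$. A subspace on which such a form vanishes has at most half the full dimension. Therefore, with $h_j=2^{j-1}$,

$$\dim(V_j\cap M_j)\ge h_j. \tag{14}$$

In particular, $q_j\ge h_j-1$.

Now apply Lemma 2 to the procedure that first asks for $C_jx_j$, $j\in J$, and then simulates the method. Its hint is the rest point, with the coordinates of $x_j$ beyond the first $d_j$ omitted for $j\notin J$. Thus

$$D=s+\sum_{j\in J}n_j+\sum_{j\notin J}d_j.$$

By (11), (13) and (14), the questions to $C_j$ include at least $h_j$ hits, and so at most $q_j+1-h_j$ misses. The first question, $x_{j*}=v_\emptyset\ne0$, is a hit of weight $n_j-d_j$. Since $d_j\le2h_j+1$, every other hit has weight at least $(n_j-q_j-h_j-2)_+$. Consequently

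$$s\ge\sum_{j\in J}\Big[(h_j-1)(n_j-q_j)_+-(h_j^2+3h_j-1)\Big]-\sum_{j\notin J}d_j.$$

We have $h_j^2+3h_j-1\le3h_j^2$. If $j\notin J$, then $j=1$ or $n_j\le2h_j$, and in both cases $(h_j-1)n_j+d_j\le3h_j^2$. Since $\sum_{j=1}^k3h_j^2=4^k-1$, we obtain (4). ∎

**5.** Perturbations of higher degree distinguish the orders of the calls.

**Proof of Theorem 2.** Put $p=4^{j-1}$. Since $n_1\ge p$ and $n_j>(p+1)2^{j-1}$, example (a) shows that the neighborhood contains a nonempty open set of problems that are $p$-rich at level $j$. Fix one of them and a rest point in $W$. Suppose that, for some $r$, the number of calls of order at least $r$ made there to $f_j$ is less than (5). Let $m$ of these calls have base point $z_*$. Then $m<2^{j-1}$.

Choose a smooth function $\chi$ equal to 1 near $z_*$ and to 0 near all the other base points. Consider

$$\Delta(z)=\chi(z)\,Q(x_j-x_{j*}),$$

where $Q$ is a homogeneous polynomial of degree $r+1$. Only the $m$ selected calls can give nonzero answers on $\Delta$. The components of these answers are linear functionals of $Q$. By Lemma 1, each component of (8) vanishes on their common kernel, and so is a linear combination of them.

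We evaluate these linear relations on $Q(x)=(u^\top x)^{r+1}/(r+1)$, $u\in E_{n_j}$. The $i$-th answer has the single nonzero block $R_i(u)u$, where $R_i$ is a form of degree $r$. We obtain the identities

$$\sum_{S\subset[j-1]}(u^\top v^{(a)}_{\bar S})\,B_S=\sum_{i=1}^mR_i(u)\,\ell_{ia}(u),\qquad a=1,\dots,p, \tag{15}$$

where the $\ell_{ia}$ are linear forms and

$$B_S=\partial^S\Big(\sum_{\emptyset\ne T\subset[j-1]}t^T\,u^\top v_T\Big)^r.$$

By richness, we may restrict $u$ to a subspace on which

$$y_T=u^\top v_T\quad(T\ne\emptyset),\qquad y'_{a,S}=u^\top v_S^{(a)}$$

are coordinates. Then $B_S=r!\sum y_{T_1}\cdots y_{T_r}$, summed over the partitions of $S$ into $r$ nonempty blocks. For $|S|\ge r$ these polynomials are nonzero and have no monomials in common. They are therefore linearly independent, and their number is (5).

Since $m(2^{j-1}-1)<p$, there is a nonzero vector $(c_1,\dots,c_p)$ such that none of the forms $\ell_i=\sum_ac_a\ell_{ia}$ contains the variables $y$. Multiply (15) by $c_a$, sum over $a$, and keep the terms of first degree in $y'$. This gives

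$$\sum_{a,S}c_a\,y'_{a,\bar S}\,B_S(y)=\sum_{i=1}^mR_i(y,0)\,\ell_i(y').$$

Take an index $a$ with $c_a\ne0$ and compare the coefficients of $y'_{a,\bar S}$. Every $B_S$ lies in the span of the $m$ polynomials $R_i(y,0)$. Thus $m$ is at least (5), a contradiction. ∎

**6.** In [1] both the small parameter and the region of convergence depend on the problem. We show that this freedom does not weaken the bounds when the rest points are nondegenerate.

**Theorem 4.** *Consider countably many methods having the same $s$, the same fixed sequence of call types $(j,r)$, and continuously differentiable rules defined on open sets. Suppose that, for every problem near the trivial one, at least one of the methods has a rest point with $z=z_*$ and nonsingular Jacobian $\varphi_\xi$. Then the bounds of Theorems* 1 *and* 2 *hold, under the dimension conditions stated there.*

**Proof.** The proof of Theorem 1 needs exactness only on a nonempty open subset of the family $\Omega$. The proof of Theorem 2 needs it only on a nonempty open set of $p$-rich problems. In the second case let $\Omega$ be the open set of $p$-rich problems near the trivial one. In both cases $\Omega$ is separable and completely metrizable.

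By the implicit function theorem with a continuous parameter, each nondegenerate zero $(\xi,f)$ of each method has an open neighborhood $W\times\Omega'$ in which the zeros form the graph of a continuous map on $\Omega'$. Countably many such neighborhoods cover all the nondegenerate zeros.

For each of them, the problems whose zero satisfies $z=z_*$ form a set closed in $\Omega'$. These sets cover $\Omega$, so by Baire's theorem one of them has nonempty interior. The corresponding method is exact on that interior. ∎

For instance, the countable family may consist of one scheme with all rational values of its small parameters.

The $j$-th term of (4) vanishes when $q_j$ reaches $n_j$, where the whole matrix $\nabla^2_{x_j}f_j$ can be read in one step. For $k=2$ this cannot be improved, since method (13) of [1] has $s=0$ and $q_2=n_2$. We have not tried to optimize the quantities $4^k$ and $8^j$. The theorems make no assertion about methods that accept a nonzero error, such as those with a fixed penalty, or about nested iterations whose inner loops grow without bound.
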